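# Partial Rankings and Complete Decomposability: A Short Proof by Swapping and Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Riffle independent models describe a distribution over rankings by small factors arranged in a hierarchy. Huang, Kapoor and Guestrin showed that a set of rankings factors along every hierarchy exactly when it is a partial ranking. We give a short, self-contained proof of this theorem. Its harder direction reduces to two steps. First, if two rankings in the set disagree about a pair of items, then the whole set is closed under swapping that pair. Second, averaging shows that the set consists of all rankings which sort the items by mean rank. The argument uses only the partitions that split off two items, and it extends to arbitrary likelihood functions.

## 1 Introduction

Voters and consumers seldom report a complete ranking. They name a few favorites, or sort the alternatives into tiers, and a statistical model has to infer the rest. Since $n$ items can be ranked in $n!$ ways, such inference is practical only when the model and the observation share some structure.

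For the riffle independent models of Huang and Guestrin [3, 4], that structure is a factorization along a hierarchy of item subsets. If an observation factors along the same hierarchy as the prior, Bayes' rule can be applied one factor at a time. Which observations factor along *every* hierarchy? The main theorem of Huang, Kapoor and Guestrin [1, Theorems 17 and 18], proved in the journal version [2], says that they are exactly the partial rankings.

The difficulty lies in producing a partial ranking from a set about which we know only that it factors. In this paper we show that *the partial ranking can be read off from the mean ranks of the items.* Our contributions are the following:

- We prove both directions of the theorem from the definitions. The only outside fact used is that every permutation is a product of transpositions.
- We show that it suffices to assume factorization across the partitions that split off a pair of items.
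- We use the same swaps to determine all likelihood functions that factor along every hierarchy.

## 2 Riffled independence and hierarchies

We follow the notation of [1]. A *ranking* of a set $\Omega$ of $n$ items is a bijection $\sigma:\Omega\to\{1,\dots,n\}$, written $\sigma^{-1}(1)|\cdots|\sigma^{-1}(n)$. It places $a$ *before* $b$ if $\sigma(a)<\sigma(b)$. The set of all rankings is $S_\Omega$.

**Definition 1** (Relative rankings and interleavings). Let $(A,B)$ be a partition of $\Omega$ into nonempty sets. The *relative ranking* $\phi_A(\sigma)\in S_A$ lists the items of $A$ in the order given by $\sigma$, and $\phi_B(\sigma)$ does the same for $B$. The *interleaving* $\tau_{AB}(\sigma)$ is the word obtained from $\sigma$ by replacing each item with the name of its part.

**Example 2.** *Take vegetables $A=\{Kale, Leek\}$ and fruits $B=\{Mango, Plum\}$. The ranking $Kale|Plum|Mango|Leek$ has relative rankings $Kale|Leek$ and $Plum|Mango$, and interleaving $A|B|B|A$. Swapping Kale with Leek changes the first of these three and leaves the other two alone.*

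**Definition 3** (Riffled factorization). A nonzero function $h:S_\Omega\to[0,\infty)$ *factors across* $(A,B)$ if there are nonnegative functions $m,f,g$ such that, for all $\sigma$,

$$h(\sigma)=m(\tau_{AB}(\sigma))\cdot f(\phi_A(\sigma))\cdot g(\phi_B(\sigma)). \tag{2.1}$$

**Hierarchies.** A *hierarchy* over $\Omega$ is either a leaf or a pair $(H_A,H_B)$ of hierarchies over the two parts of a partition $(A,B)$. Every $h$ factors along a leaf. It factors along $(H_A,H_B)$ if (2.1) holds with $f$ factoring along $H_A$ and $g$ along $H_B$.

In [1] the factors are probability distributions. This is only a normalization. The map $\sigma\mapsto(\tau_{AB}(\sigma),\phi_A(\sigma),\phi_B(\sigma))$ is a bijection onto the set of all such triples, so the total mass of $h$ is the product of the masses of $m$, $f$ and $g$. We may therefore divide each function in (2.1) by its mass.

## 3 Observations and partial rankings

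A *subset observation* is a set $\mathcal O\subseteq S_\Omega$, with likelihood proportional to its indicator function $\delta_{\mathcal O}$. We take $\mathcal O$ to be nonempty, as it must be for $\delta_{\mathcal O}$ to be normalizable.

**Definition 4** (Complete decomposability). A subset observation $\mathcal O$ is *completely decomposable* if $\delta_{\mathcal O}$ factors along every hierarchy over $\Omega$.

**Definition 5** (Partial ranking). Given an ordered partition of $\Omega$ into *blocks* $\Omega_1,\dots,\Omega_k$, the *partial ranking* $\Omega_1|\cdots|\Omega_k$ is the set of rankings that place all of $\Omega_i$ before all of $\Omega_j$ whenever $i<j$.

**Sorting by a score.** For a function $s:\Omega\to\mathbb R$, let

$$P(s)=\{\sigma\in S_\Omega:\ \sigma(a)<\sigma(b)\text{ whenever }s(a)<s(b)\}.$$

Equivalently, $\sigma\in P(s)$ when its *score list* $s(\sigma^{-1}(1)),\dots,s(\sigma^{-1}(n))$ is nondecreasing. The sets $P(s)$ are exactly the partial rankings. Indeed, the blocks of $P(s)$ are the level sets of $s$ in increasing order, and $\Omega_1|\cdots|\Omega_k$ arises by giving score $i$ to the items of $\Omega_i$.

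## 4 Characterizing the completely decomposable observations

**From partial rankings to factorizations.** We begin with the easier direction. The factorization below is that of [1, Proposition 16], which we rederive using scores.

**Theorem 6.** *For every $s:\Omega\to\mathbb R$, the partial ranking $P(s)$ is completely decomposable.*

*Proof.* We use induction on the hierarchy, the case of a leaf being trivial. Given $(H_A,H_B)$, sort the scores of $A$ and the scores of $B$ into two nondecreasing lists. Set $m(\tau)=1$ if merging these lists in the pattern $\tau$ gives a nondecreasing list, and $m(\tau)=0$ otherwise. Then

$$\delta_{P(s)}(\sigma)=m(\tau_{AB}(\sigma))\cdot\delta_{P(s|_A)}(\phi_A(\sigma))\cdot\delta_{P(s|_B)}(\phi_B(\sigma)). \tag{4.1}$$

To see this, note that if either relative ranking is unsorted, then so is $\sigma$, and both sides vanish. If both are sorted, the score list of $\sigma$ is the merged list that defines $m(\tau_{AB}(\sigma))$, so the two sides again agree. By induction, the last two factors factor along $H_A$ and $H_B$. $\square$

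**Swapping two items.** Write $\sigma^{ab}$ for the ranking obtained from $\sigma$ by exchanging the ranks of distinct items $a$ and $b$. Call the pair $\{a,b\}$ *disputed* in $\mathcal O$ if some member of $\mathcal O$ places $a$ before $b$ and another places $b$ before $a$.

**Lemma 7** (Swapping). *If $\mathcal O$ is completely decomposable and $\{a,b\}$ is disputed, then $\sigma^{ab}\in\mathcal O$ for every $\sigma\in\mathcal O$.*

*Proof.* If $n=2$, then $\mathcal O=S_\Omega$. Otherwise, factor $\delta_{\mathcal O}$ as in (2.1) with $A=\{a,b\}$. Both rankings of $A$ occur in members of $\mathcal O$, so $f$ is positive everywhere. Membership of $\sigma$ in $\mathcal O$ therefore depends only on $\tau_{AB}(\sigma)$ and $\phi_B(\sigma)$, and swapping $a$ with $b$ changes neither. $\square$

**Averaging.** We can now name the score that an observation sorts by.

**Theorem 8** (Converse of Theorem 6). *If $\mathcal O$ is completely decomposable, then $\mathcal O$ is the partial ranking $P(r)$, where $r$ is the mean rank:*

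$$r(a)=\frac1{|\mathcal O|}\sum_{\sigma\in\mathcal O}\sigma(a).$$

*Proof.* Each pair $\{a,b\}$ falls under one of two cases.

1. The pair is disputed. By Lemma 7, the involution $\sigma\mapsto\sigma^{ab}$ permutes $\mathcal O$, so $r(a)=r(b)$.
2. The pair is undisputed. The same item comes earlier in every member of $\mathcal O$, so that item has strictly smaller mean rank.

If $r(a)<r(b)$, we are in case 2, and every member of $\mathcal O$ places $a$ before $b$. Hence $\mathcal O\subseteq P(r)$.

If $r(a)=r(b)$, we are in case 1, and $\mathcal O$ is closed under swapping $a$ with $b$. Any two members of $P(r)$ differ by permutations within the level sets of $r$, and thus by a sequence of such swaps. Since $\mathcal O$ contains one member of $P(r)$, it contains them all. $\square$

This completes the proof of the characterization in [1]. Decomposability entered Theorem 8 only through Lemma 7, so we have proved somewhat more.

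**Corollary 9.** *Suppose that $\delta_{\mathcal O}$ factors across every partition $(A,B)$ with $|A|=2$. Then $\mathcal O$ is a partial ranking, and so $\delta_{\mathcal O}$ factors along every hierarchy.*

**Example 10.** *Consider again the four foods of Example 2.*

- *In the observation "Kale is first", Kale has mean rank 1 and each other item has mean rank 3. Sorting by these scores recovers the observation.*
- *In the observation "Kale is third", the pair $\{Kale, Leek\}$ is disputed, but swapping it moves Kale out of third place. By Lemma 7, this observation is not completely decomposable.*

## 5 General likelihood functions

The main theorem concerns indicator functions. As a further use of swaps, we show that general likelihoods add just one freedom: a block of exactly two items may favor one of its two orders.

**Proposition 11.** *A nonzero function $L:S_\Omega\to[0,\infty)$ factors along every hierarchy if and only if*

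$$L(\sigma)=C\cdot\delta_P(\sigma)\prod_{i:\,|\Omega_i|=2}w_i(\phi_{\Omega_i}(\sigma)) \tag{5.1}$$

*for some constant $C>0$, partial ranking $P=\Omega_1|\cdots|\Omega_k$, and positive functions $w_i$.*

*Proof.* Suppose that $L$ has the form (5.1), and factor $\delta_P$ by (4.1). Absorb $C$ into $m$. The weight of a block inside $A$ or inside $B$ joins the corresponding relative ranking factor. A two-item block meeting both parts occupies the same two ranks throughout $P$. On $P$, the interleaving therefore determines its order, and its weight joins $m$. The relative ranking factors again have the form (5.1), so induction on the hierarchy applies.

Conversely, suppose that $L$ factors along every hierarchy. For $n\le2$ every $L$ has the form (5.1), so let $n\ge3$. Replacing each factor by the indicator of its support shows that the support of $L$ is completely decomposable. By Theorem 8 it is a partial ranking $P$.

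For distinct $a,b$ in one block, factor $L$ with $A=\{a,b\}$ and put $\rho_{ab}=f(b|a)/f(a|b)>0$. Then $L(\sigma^{ab})=\rho_{ab}L(\sigma)$ whenever $\sigma\in P$ places $a$ before $b$.

If the block contains a third item $c$, take $\sigma\in P$ with relative ranking $a|b|c$. The three swaps

$$a|b|c\ \to\ b|a|c\ \to\ b|c|a\ \to\ c|b|a$$

have the same effect as swapping $a$ with $c$. Thus $\rho_{ab}\rho_{ac}\rho_{bc}=\rho_{ac}$, that is, $\rho_{ab}\rho_{bc}=1$. Relabeling cyclically gives $\rho_{bc}\rho_{ca}=\rho_{ca}\rho_{ab}=1$, and these three equations force $\rho_{ab}=1$.

For each block $\Omega_i=\{a,b\}$ of size two, set $w_i(a|b)=1$ and $w_i(b|a)=\rho_{ab}$. Dividing $L$ by these weights gives a function on $P$ that is unchanged by every swap within a block, and is therefore constant. $\square$

**Related work.** The definitions and the characterization of Section 4 are due to Huang, Kapoor and Guestrin [1], building on [3, 4]. The conference paper [1] omits the proofs, and the only earlier proof we know is theirs, published in [2]. We outline it from memory; nothing above depends on the outline. Their converse compares two closures of a set $X$ of rankings: $\mathrm{pspan}(X)$, the smallest partial ranking containing $X$, and $\mathrm{rspan}(X)$, the smallest completely decomposable observation containing $X$. A chain of lemmas in an appendix shows that the two closures agree.

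The idea that a factorization lets one recombine members of an observation into new members underlies their work as well as ours, and our Theorem 6 is essentially their argument. The simplification is in the converse. Restricting to $|A|=2$ makes each recombination a symmetry of the whole observation, and the mean rank then supplies the blocks and their order at once. No closure operators or induction on the item set are needed.

Ordering items by mean rank is Borda's voting rule [6]. Its use here reflects the standard picture of partial rankings as faces of the permutohedron [7], in which $r$ is the barycenter of the face. For a recent treatment of riffled independence through graphical models, see Pérez [5].

## 6 Conclusion

In a completely decomposable observation, any two items are either ordered unanimously or freely exchangeable. Mean ranks distinguish these two cases, and this identifies the observation as a partial ranking. The same swaps show that passing from subsets to arbitrary likelihoods adds only a bias within blocks of size two.
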